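# Block Policies for Stochastic Control of Diffusion Processes: The Partition Need Not Shrink with the Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition-based reinforcement learning controls a discretized diffusion with policies that see only the current cell of the state. The usual analysis pays for the cell diameter at every step, so the cells must shrink with the time step. We show that the policies themselves do not need this. Consider an elliptic Euler–Maruyama scheme with bounded Lipschitz coefficients, in which both drift and volatility are controlled. Every history-dependent control can be mimicked by a memoryless policy that is constant on the cells of a fixed grid of mesh $r$. All state–action marginals agree to within $r\,\mathrm{polylog}(1/r)$ in Wasserstein distance, whatever the time step. The best block policy therefore loses at most this much, and a loss of order $r$ is unavoidable. For linearly growing coefficients and polynomially growing rewards, we obtain a power of $r$ that tends to one with the number of initial moments. Without ellipticity, the mimicking error can be of order one for every mesh.

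## 1 Introduction

Many reinforcement learning (RL) methods handle a continuous state space by cutting it into cells and treating all states in a cell alike. The resulting policy is a table. It has no memory, and it does not see where the state lies inside its cell. The partition may be fixed in advance [1, 2] or refined from data [17].

Jin, Xu and Yang [9] brought adaptive partitioning to the Euler–Maruyama scheme of a diffusion with unbounded state, controlled drift and controlled volatility. Their regret analysis charges a multiple of the block diameter $r$ at each step. This is harmless for a fixed time step $\Delta$. Over a time interval of length $T$, however, it adds up to $rT/\Delta$. In dimension $d$, a controller that acts ten times as often thus seems to need $10^d$ times as many cells.

There is reason to suspect that such a cost is real. A diffusion crosses a cell in time $r^2$, so it makes about $r^{-2}$ crossings per unit time. If the action enters the volatility, a block policy makes the covariance jump at the cell walls. Rapidly oscillating covariances can have macroscopic effects, as in homogenization. This leads to the following question:

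> *How well can a memoryless policy on a fixed partition control a diffusion, when the time step may be arbitrarily small?*

### 1.1 Our work and contributions

We answer the question up to logarithms for bounded coefficients. Given any control $U$ with state process $Y$, we construct a block policy of mesh $r$ whose states $X$ and actions $A$ satisfy
$$\max_h\ \mathcal W\big(\mathrm{Law}(X_h,A_h),\mathrm{Law}(Y_h,U_h)\big)\le C\,r\log^{C}(1/r),$$
with $C$ independent of $\Delta$ (Theorem 5.1). The coefficients are only Lipschitz in the state and action, and they may depend on time arbitrarily. The control $U$ need not be Markov or optimal for anything. The result therefore also covers constrained problems and risk criteria.

For expected reward, the same rate is attained by a policy that assigns one action cube to each state cell, as in [9]. Under the growth and moment assumptions of [9], we obtain a power of $r$, again uniformly in $\Delta$. The power is $1-O(\log p/p)$ when the initial state has $p$ moments (Theorem 5.2). The order $r$ cannot be improved, even by adaptive refinement, and ellipticity cannot be dropped from the mimicking theorem (Theorem 5.3).

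From the technical side, the difficulty is the volatility. If only the drift is controlled, one can round the maximizer of the Hamiltonian, which depends on the value function only through its gradient. With controlled volatility it depends on the Hessian, for which Evans–Krylov theory [11] provides only a small Hölder exponent. Neither argument applies to a general control.

Our proof uses no value function. At each step we match a blurred copy of the current state law to the target law by entropic optimal transport. We then reproduce this matching by a rule that is constant on cells, preserving many local moments. Ellipticity guarantees that each cell carries enough mass for this correction. Finally, we show that the entropic cost grows at a bounded rate per unit of time, however many steps are taken.

The construction uses the model. It bounds the approximation error of the policy class and is not a regret bound for a learning algorithm.

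### 1.2 Closely related literature

**State aggregation for diffusions.** Bayraktar and Kara [1] bound the loss of a policy computed from an aggregated model by a term of order $r/\Delta$, and so require $r\ll\Delta$. The whole space and ergodic costs are treated in [2] for uncontrolled volatility. Pradhan and Yüksel [14] prove that piecewise constant feedback is nearly optimal in continuous time, also for uncontrolled volatility and without a rate. Regret bounds uniform in the sampling frequency are obtained in [3] for a linearly parametrized drift. Controls that are piecewise constant in time, but see the state exactly, are studied in [8, 12].

**Mimicking theorems.** A Markov policy that sees the exact state can reproduce the marginals of any control. This is due to Derman and Strauch [6] in discrete time, and its counterpart for Itô processes is due to Gyöngy [7]; see also [4]. These theorems give no regularity of the policy. Ours is a quantitative version for piecewise constant policies.

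**Sources of the tools.** Steering a system along an auxiliary trajectory goes back to Krasovskii and Subbotin [10]. We use the existence of Schrödinger potentials [13, 15] and local polynomial reproduction by norming sets [18]. Making a quantization error invisible to a smoothing kernel is the idea of noise shaping [5]. Proposition 4.1 is a discrete-time relative of the backward Harnack and doubling estimates of Safonov and Yuan [16].

Section 2 sets up the problem and Section 3 constructs the policy. Section 4 states the estimates for the construction, and Section 5 derives the main results. The remaining proofs are in the appendices.

## 2 Mathematical set-up

Let $\mathcal A\subset\mathbb R^{d_{\mathcal A}}$ be a closed cube centered at $0$ with diameter $2\bar a$. Fix $T>0$, and let $\Delta=T/H\le1$ for an integer $H$. For $h\in[H]=\{1,\dots,H\}$, the state in $\mathbb R^d$ evolves by
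$$X_{h+1}=X_h+v_h(X_h,A_h,B_h),\qquad v_h(x,a,b):=\mu_h(x,a)\Delta+\sigma_h(x,a)b\sqrt\Delta,\tag{2.1}$$
where $X_1=\xi$ and $B_h\sim\mathcal N(0,I_d)$.

A *control* is an $\mathcal A$-valued process adapted to a filtration $(\mathcal F_h)$. We require that $\xi$ be $\mathcal F_1$-measurable and that $B_h$ be $\mathcal F_{h+1}$-measurable and independent of $\mathcal F_h$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbb B(y,t)$ for a ball, and $\Sigma_h=\sigma_h\sigma_h^\top$.

### 2.1 Block policies and evaluation criteria

Fix $r\in(0,1/3]$. A *cell* is a set $r(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Fix also a partition of $\mathcal A$ into finitely many *action cubes* of side at most $r$.

**Definition 2.1.** A *block policy* is a family of laws $\pi_h(\cdot\mid c)$ on $\mathcal A$, indexed by steps and cells. When $X_h\in c$, it draws $A_h$ from $\pi_h(\cdot\mid c)$ with fresh randomness. It is *pure* if each $\pi_h(\cdot\mid c)$ is uniform on one action cube.

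Pure block policies are those played by the algorithm of [9] on a uniform partition.

Let $\mathcal W$ be the 1-Wasserstein distance, with metric $|x-x'|+|a-a'|$ on state–action pairs. For a control $U$ with state $Y$ and a block policy $\pi$ with trajectory $(X,A)$, the *mimicking error* is
$$\mathrm{Err}(\pi,U):=\max_{h\le H+1}\mathcal W\big(\mathrm{Law}(X_h,A_h),\mathrm{Law}(Y_h,U_h)\big),\qquad A_{H+1}=U_{H+1}:=0.$$
The *value* of a control or policy is
$$J:=\mathbb E\Big[\Delta\sum_{h\le H}f_h(X_h,A_h)+g(X_{H+1})\Big],$$
and $J^*$ is its supremum over all controls.

### 2.2 Standing assumptions

**Assumption 2.2 (Dynamics).** The functions $\mu_h$ and $\sigma_h$ are $L$-Lipschitz on $\mathbb R^d\times\mathcal A$ and have norm at most $L$ at $(0,0)$. Moreover, $\Sigma_h(x,a)\succeq\lambda I$ for some $\lambda>0$.

**Assumption 2.3 (Rewards).** For some $m\ge0$, we have $|f_h(0,0)|\le L$ and
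$$|f_h(x,a)-f_h(x',a')|\le L(1+|x|^m+|x'|^m)(|x-x'|+|a-a'|).$$
The terminal reward $g$ satisfies the same bounds.

These are the assumptions of [9] on the coefficients and mean rewards, with running rewards scaled by $\Delta$. Assumption 2.2 is in force everywhere except in Theorem 5.3(b). Unless stated otherwise, $C$ denotes constants that depend only on $d,L,\lambda,\bar a,T$.

### 2.3 Properties of the dynamics

**Proposition 2.4.**

(a) For $B\sim\mathcal N(0,I_d)$,
$$\mathbb E|x+v_h(x,a,B)-x'-v_h(x',a',B)|^2\le(1+C\Delta)|x-x'|^2+C\Delta|a-a'|^2.$$

(b) For $p\ge2$ and any control, $\mathbb E\max_h|X_h|^p\le C_p(1+\mathbb E|\xi|^p)$.

(c) If $|\mu_h|,|\sigma_h|\le K$, then $\mathbb E|X_h-\xi|\le CK\sqrt{(h-1)\Delta}$ for any control.

The proof is in Appendix A.

## 3 Algorithm design

In Sections 3 and 4 we assume that, for some $K\ge1$,
$$|\mu_h|\le K,\qquad|\sigma_h|\le K,\qquad\mathbb E|\xi|\le K.\tag{3.1}$$
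All state laws then have first moment at most $CK$. Fix a control $U$ with state $Y$. Let $\nu_h$ be the law of $Y_h$, and let $\eta_h(\cdot\mid y)$ be the law of $U_h$ given $Y_h=y$. We build $\pi$ forward in time and write $q_h$ for the law of $X_h$.

**Scales.** Fix an integer $n\ge1$ and put
$$\Gamma:=\big\lceil C_0(2K)^n\,r^{-2^{-n}}\log(1/r)\big\rceil,\qquad\varepsilon:=r^{4d+3},$$
$$\ell:=r\Gamma^4,\qquad\bar\ell:=r\Gamma^6,\qquad\rho:=r\Gamma^{\kappa_0+6}.$$
The exponent $\kappa_0$ comes from Proposition 4.1. The constant $C_0\ge4d+3$ is chosen last, large in terms of $d,L,\lambda,\bar a,T$, and the constants $C$ in the proofs do not depend on it. Thus $K\le\Gamma$, $e^{-\Gamma}\le\varepsilon$, and $\Gamma$ exceeds any given $C$. Until Section 5 we assume $\rho\le1$.

**Blurring.** Let $Z$ be the sum of $2d\Gamma$ independent vectors $\pm\ell Ee_i$, with $\Gamma$ of them for each sign and each coordinate $i$. Here each $E$ is a standard exponential variable. Let $\phi$ be the density of $Z$, and write $\tilde q=q*\phi$. The operator $1\pm\ell\partial_i$ maps the law of $\pm\ell Ee_i$ to $\delta_0$. Hence
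$$\mathcal D:=\prod_{i=1}^d(1+\ell\partial_i)^\Gamma(1-\ell\partial_i)^\Gamma$$
inverts convolution with $\phi$.

**Entropic coupling.** Put $\langle z\rangle=(1+|z|^2/\rho^2)^{1/2}$, and let $\psi$ be the probability density proportional to $e^{-\langle z\rangle}$. We use the following known fact [13, 15]. If $P,P'$ are laws on $\mathbb R^d$ and $0\le k\in L^1(P\otimes P')$, then there are real measurable functions $\chi_1,\chi_2$ such that $e^{\chi_1(x)+\chi_2(y)-k(x,y)}P(dx)P'(dy)$ is a coupling of $P$ and $P'$.

For $(q,\nu)=(q_h,\nu_h)$, apply this to $\tilde q$, $\nu$ and $k=\langle x-y\rangle$. The resulting coupling is
$$\gamma(dx,dy)=u_y(x)\tilde q(x)\,dx\,\nu(dy),$$
where
$$u_y(x)=\frac{e^{\chi_2(y)}\psi(x-y)}{\omega(x)},\qquad\omega(x)=\int e^{\chi_2(y)}\psi(x-y)\,\nu(dy).$$
The function $\omega$ is finite almost everywhere, hence everywhere, because $\log\psi$ is Lipschitz. With $\gamma_y=u_y\tilde q$, our Lyapunov function is
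$$\Phi_h:=\int\mathrm{KL}\big(\gamma_y\,\|\,\psi(\cdot-y)\big)\,\nu(dy).$$

**Projection onto cells.** Suppose a state $X\sim q$ is assigned a label $y$ with probability $t_y(X)\nu(dy)$. The blurred state $X+Z$ and the label then have joint law $\gamma$ exactly when $t_yq=\mathcal D(u_y\tilde q)$. We cannot solve this with $t_y$ constant on cells, so we match local moments instead.

Tile $\mathbb R^d$ by *patches* $Q$, which are cubes of side $r\Gamma^3$ made of cells. Let $x_Q$ be the center of $Q$. Call $Q$ *heavy* if $q(c)\ge\varepsilon$ for all its cells, and *light* otherwise. Appendix B.3 shows that on a heavy patch there are polynomials $w_c$, bounded by $2$ on $Q$, such that
$$P(x)=\sum_{c\subset Q}w_c(x)\int P\,dq(\cdot\mid c)\quad\text{for all polynomials }P\text{ of degree}<\Gamma.\tag{3.2}$$
For smooth $u$, the distribution $\mathcal D(u\tilde q)$ is a locally finite signed measure; see (B.5). On each patch put $\zeta_u:=\mathcal D(u\tilde q)-u(x_Q)q$. On a cell $c\subset Q$ define
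$$\mathcal Lu:=\begin{cases}u(x_Q)+q(c)^{-1}\int_Qw_c\,d\zeta_u&\text{if }Q\text{ is heavy},\\ u(x_Q)&\text{if }Q\text{ is light}.\end{cases}$$

**Algorithm 1 (Block mimicking).** Let $h_0$ be as in Proposition 4.1. For $h=1,\dots,H$:

1. *Plain step.* If $h<h_0$ or $\Delta>\Gamma^{-12}$, take a $\mathcal W$-optimal coupling $(X,Y)$ of $q_h$ and $\nu_h$. Let $\beta_h(\cdot\mid c)$ be the law of $Y$ given $X\in c$, or $\nu_h$ if $q_h(c)=0$.
2. *Entropic step.* Otherwise, form $u_y$ and $\mathcal L$ from $(q_h,\nu_h)$, and let $\beta_h(dy\mid c)=(\mathcal Lu_y)(c)\,\nu_h(dy)$.
3. Set $\pi_h(\cdot\mid c)=\int\eta_h(\cdot\mid y)\,\beta_h(dy\mid c)$, and obtain $q_{h+1}$ from (2.1).

The label $y$ is drawn afresh at each step, so the output is a block policy.

## 4 Estimates for the construction

The first estimate says that, after a short time, no cell is much lighter than its neighborhood. This is the only place where ellipticity is used.

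**Proposition 4.1 (Mass of cells).** There is $\kappa_0=\kappa_0(d,L,\lambda,\bar a)$ with the following property whenever $r\Gamma^{\kappa_0}\le1$. There is an integer $h_0\ge2$, with either $h_0=2$ or $(h_0-1)\Delta\le r^2\Gamma^{\kappa_0}$, such that under every control
$$q_h\big(\mathbb B(y,2\bar\ell)\big)\le\Gamma^{\kappa_0}\big(q_h(c)+\varepsilon\big)\tag{4.1}$$
for all $h\ge h_0$ and all cells $c$, where $y$ is the center of $c$.

Next we collect properties of the entropic coupling. Put $F_h=\log(\tilde q_h/\omega)$, and for a function $F$ put
$$F^\psi(y):=\log\int e^{F(x)}\psi(x-y)\,dx.$$

**Proposition 4.2 (Entropic coupling).**

(a) For every multi-index $\alpha$, $|\partial^\alpha u_y|\le\alpha!\,(C/\rho)^{|\alpha|}u_y$.

(b) We have $|\nabla F_h|\le C/\ell$ and $|\nabla^2F_h|\le C/\ell^2$. The function $F_h^\psi$ is $1/\rho$-Lipschitz, and
$$\Phi_h=\int F_h\,\tilde q_h\,dx-\int F_h^\psi\,d\nu_h.$$

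(c) We have $\int\langle x-y\rangle\,d\gamma\le2\Phi_h+C$ and $\Phi_h\le\Gamma+\mathcal W(q_h,\nu_h)/\rho$.

The third estimate shows that the entropic step is well defined and that its error is almost invisible after blurring.

**Proposition 4.3 (Projection error).** For $h\ge h_0$ and every cell $c$, the measure $(\mathcal Lu_y)(c)\,\nu_h(dy)$ is a probability measure with positive density. Moreover,
$$\int\big\|(q_h\,\mathcal Lu_y)*\phi-\gamma_y\big\|_{L^1}\,\nu_h(dy)\le Cr^2.\tag{4.2}$$

The error (4.2) recurs at every step, so it cannot simply be summed. The key point is that its effect on $\Phi_h$ carries a factor $\Delta$.

**Proposition 4.4 (One-step bound).** If step $h$ is entropic, then
$$\Phi_{h+1}\le(1+C\Delta)\Phi_h+C\Gamma^4\Delta.$$

The four propositions are proved in Appendix B.

## 5 Error analysis

### 5.1 Mimicking an arbitrary control

**Theorem 5.1.** Suppose Assumption 2.2 and (3.1) hold. There are $\kappa=\kappa(d,L,\lambda,\bar a)$ and $C=C(d,L,\lambda,\bar a,T)$ such that, for every control $U$, every $r\in(0,1/3]$ and every integer $n\ge1$, some block policy satisfies
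$$\mathrm{Err}(\pi,U)\le C\,r\,\big[(2K)^n\,r^{-2^{-n}}\log(1/r)\big]^\kappa.\tag{5.1}$$
In particular, one can achieve
$$\mathrm{Err}(\pi,U)\le C'r\log^{C'}(1/r),\tag{5.2}$$
where $C'$ depends also on $K$, but not on $\Delta$ or $U$.

*Proof.* Put $\kappa=\kappa_0+13$. For (5.1) it suffices to prove $\mathrm{Err}\le r\Gamma^\kappa$. By Proposition 2.4(c), every policy has error at most $CK\le\Gamma^2$, which is enough if $\rho>1$. So assume $\rho\le1$ and run Algorithm 1.

*Plain steps.* Take the optimal coupling $(X,Y)$ and draw $A\sim\eta_h(\cdot\mid Y)$. Replace $X$ by a conditionally independent sample $X^\sharp$ from $q_h$ conditioned on the cell of $X$. Then $(X^\sharp,A)$ has the law of $(X_h,A_h)$, and $(Y,A)$ has the law of $(Y_h,U_h)$. So the error at step $h$ is at most $\mathcal W(q_h,\nu_h)+\sqrt d\,r$. Move both states with the same noise. Proposition 2.4(a) and the conditional Jensen inequality give
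$$\mathcal W(q_{h+1},\nu_{h+1})\le(1+C\Delta)\big(\mathcal W(q_h,\nu_h)+\sqrt d\,r\big).\tag{5.3}$$
If $\Delta>\Gamma^{-12}$, this gives $\mathrm{Err}\le CrH\le r\Gamma^{13}$, and we are done.

Now let $\Delta\le\Gamma^{-12}$. For $h\le h_0$ we have $\mathcal W(q_h,\nu_h)\le\rho$. This follows from (5.3) if $h_0=2$, and from Proposition 2.4(c) otherwise. The plain steps therefore have error at most $2\rho$.

*Entropic steps.* Proposition 4.2(c) gives $\Phi_{h_0}\le2\Gamma$. By Proposition 4.4 and Gronwall's inequality, $\Phi_h\le C\Gamma^4$ for $h_0\le h\le H+1$. Hence $\int|x-y|\,d\gamma\le C\rho\Gamma^4$.

Let $(\tilde X,Y)\sim\gamma$ and $A\sim\eta_h(\cdot\mid Y)$. The pairs $(X_h+Z,A_h)$ and $(\tilde X,A)$ have the same first marginal. By (4.2), their laws are within $Cr^2$ in total variation. Since $\mathcal A$ is bounded, they are also within $Cr^2$ in $\mathcal W$. Thus the error at step $h$ is at most
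$$\mathbb E|Z|+Cr^2+C\rho\Gamma^4\le r\Gamma^{\kappa_0+11}.$$
For $h=H+1$ the same bound holds without the middle term. This proves (5.1). Taking $n=\lceil\log_2\log(1/r)\rceil$ gives (5.2). ∎

The policy does not depend on any reward. It simultaneously preserves, up to (5.2), all criteria and constraints that are $\mathcal W$-Lipschitz in the marginals. Examples are expected cost constraints and the conditional value at risk of a Lipschitz terminal payoff.

### 5.2 Loss of the best pure block policy

**Theorem 5.2.** Suppose Assumptions 2.2 and 2.3 hold.

(a) If (3.1) holds and $m=0$, some pure block policy satisfies
$$J^*-J(\pi)\le C'r\log^{C'}(1/r).$$

(b) Suppose only that $\mathbb E|\xi|^p<\infty$ for some $p\ge2$ with $p>m+1$. For every integer $n$ with $2^n>\kappa$, some pure block policy satisfies
$$J^*-J(\pi)\le C'r^{\vartheta}\log^\kappa(1/r),\qquad\vartheta=(1-\kappa2^{-n})\,\frac{p-m-1}{p-1+n\kappa}.$$

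In both cases $C'$ is independent of $r$ and $\Delta$.

The moment assumption of [9] implies $p>2(m+1)$, so part (b) covers their setting. For large $p$, the choice $n=\lceil\log_2p\rceil$ gives $\vartheta=1-O(\log p/p)$.

*Proof.* (a) Take a control with value at least $J^*-r$. Let $U_h$ be uniform on the action cube containing its $h$-th action, drawn with fresh randomness. By Proposition 2.4(a), the states change by $O(r)$ in $L^2$. Hence $J(U)\ge J^*-C'r$.

Apply Theorem 5.1 to $U$. In the trivial case $\rho>1$, any pure policy will do. Otherwise, each $\eta_h(\cdot\mid y)$ is a mixture of uniform laws on action cubes, and so is each $\pi_h(\cdot\mid c)$. A trajectory consults each pair $(h,c)$ at most once, so the cubes for all pairs can be drawn independently in advance. Thus $J(\pi)$ is an average of values of pure block policies, and one of them is at least $J(\pi)$.

(b) For $R\ge1$, evaluate all coefficients and rewards at the projection of the state onto $\mathbb B(0,R)$. The truncated model satisfies Assumption 2.2 with the same constants and (3.1) with $K=C'R$. Its rewards are $C'R^m$-Lipschitz.

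Run a control or a block policy in both models with the same randomness. The trajectories agree until they leave the ball. By Proposition 2.4(b), in either model,
$$\mathbb E\Big[\big(1+\max_h|X_h|\big)^{m+1};\ \max_h|X_h|>R\Big]\le C'R^{m+1-p}.$$
So the two values differ by at most $C'R^{m+1-p}$. Repeating (a) with (5.1) gives
$$J^*-J(\pi)\le C'\big(R^{m+n\kappa}\,r^{1-\kappa2^{-n}}\log^\kappa(1/r)+R^{m+1-p}\big).$$
Choose $R$ so that $R^{-(p-1+n\kappa)}=r^{1-\kappa2^{-n}}$. ∎

### 5.3 Lower bounds

**Theorem 5.3.** Let $T=1$ and $\mathcal A=[-1,1]$.

(a) Let $\mu_h=0$, $\sigma_h=I$ and $\xi\sim\mathcal N(0,I_d)$. For all small $r$ there is a 1-Lipschitz reward with the following property. Every Markov policy that, at each step, is constant on each cell with at most $r^{-d}/2$ exceptions loses at least $r/100$.

(b) Let $d=1$, $\mu_h(x,a)=2+a$, $\sigma_h=0$ and $\xi=0$. Let $U$ toss one fair coin and then play $+1$ forever or $-1$ forever. Every block policy satisfies
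$$\mathrm{Err}(\pi,U)\ge\tfrac12-2\cdot27^{1/r}\sqrt\Delta.$$

The proof is in Appendix C.

**Remark 5.4 (Number of blocks).** For dyadic $r$, a dyadic partition with $N$ cubes subdivides at most $N$ cells of mesh $r$. By Theorem 5.3(a), its worst-case loss is at least of order $N^{-1/d}$, however it is adapted to the model and the step.

Conversely, suppose that $\xi$ is sub-Gaussian in Theorem 5.2(a). Under any control, the state leaves a ball of radius $C'\sqrt{\log(1/r)}$ with probability at most $r^2$. By the Cauchy–Schwarz inequality, merging the cells outside this ball costs $O(r)$. Up to logarithms, $\delta^{-d}$ state blocks per step are therefore necessary and sufficient for loss $\delta$, for every time step.

**Remark 5.5 (Comparison with the literature).** For bounded coefficients, the bounds compare as follows.

| Result | Volatility | Error caused by the partition |
|---|---|---|
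| Step-by-step analysis [1, 9] | controlled | $r/\Delta$ |
| Continuous time [14] | uncontrolled | $o(1)$ |
| Theorems 5.1 and 5.2(a) | controlled | $r\,\mathrm{polylog}(1/r)$ |
| Theorem 5.3(a) | constant | at least of order $r$ |

The first row concerns policies that are learned, whereas ours are constructed from the model. We do not know whether the logarithms are needed, and we have not optimized their exponent. We also leave open the sharp exponent in Theorem 5.2(b), and whether Theorem 5.2(a) holds without ellipticity.

# Appendix

## A Technical details in Section 2

*Proof of Proposition 2.4.* The left side of (a) equals
$$|x-x'+\Delta(\mu_h(x,a)-\mu_h(x',a'))|^2+\Delta|\sigma_h(x,a)-\sigma_h(x',a')|^2.$$
Expand it and use the Lipschitz bounds.

For (b), put $s_k=\mathbb E\max_{h\le k}|X_h|^p$. Linear growth and the Burkholder and Hölder inequalities give
$$s_{k+1}\le C_p\Big(\mathbb E|\xi|^p+\Delta\sum_{h\le k}(1+s_h)\Big).$$
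Gronwall's inequality concludes.

For (c), put $t=(h-1)\Delta$. The drift contributes at most $Kt$, and the martingale part has second moment at most $K^2t$. ∎

## B Technical details in Sections 3 and 4

### B.1 Proof of Proposition 4.1

**Case 1: $\Delta\ge r^2\Gamma^{16}$.** Take $h_0=2$. Given $\mathcal F_{h-1}$, the state $X_h$ is Gaussian with covariance at least $\lambda\Delta I$. On $\mathbb B(y,2\bar\ell)$, the Mahalanobis distance to its mean varies by at most $4\bar\ell/\sqrt{\lambda\Delta}\le C\Gamma^{-2}$.

If this distance is at most $\Gamma$ at $y$, the density varies by a factor at most $2$ on the ball. The ball then has at most $2(4\Gamma^6)^d$ times the mass of $c$. Otherwise its mass is at most $\mathbb P(|B_1|>\Gamma-1)\le\varepsilon$. Taking expectations gives (4.1).

**Case 2: $\Delta<r^2\Gamma^{16}$.** Put
$$\Lambda=2\big(1+L(1+\bar a)/\sqrt\lambda\big)^2,\qquad\theta=(6\Lambda^2-2)^{-1}.$$
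Let $n_1$ be the least integer with $(1-\theta)^{n_1}\le1/2$, and let $N=nn_1$. Define
$$j_i=\lceil r^2\Gamma^{16}/\Delta\rceil\,\lceil2K^2/\lambda\rceil^{\,i}\quad(0\le i\le N),\qquad h_0=j_N+1,\qquad t_0=j_N\Delta.$$
Below, $\kappa_1$ and $\kappa_2$ depend only on $d,L,\lambda,\bar a$. Since $(2K)^n\le\Gamma$, we have $t_0\le r^2\Gamma^{\kappa_1}$. We take $\kappa_0\ge\kappa_1+7$, so that $K^2t_0\le\Gamma^{-2}$ and $2\bar\ell<1/2$. Fix $h\ge h_0$ and a cell $c$ with center $y$.

*Localization.* Start a process $X^\circ$ from $X_{h-j_N}$ at step $h-j_N$. Use the same actions and noises, but evaluate the coefficients at the projection of the state onto $\mathbb B(y,1)$. By the exponential martingale inequality, both processes move by less than $1/4$ up to step $h$, except with probability $Ce^{-\Gamma^2/C}\le\varepsilon$. In that case they either coincide or both end outside $\mathbb B(y,1/2)$. So the law $q^\circ$ of $X^\circ_h$ differs from $q_h$ by at most $\varepsilon$ on subsets of that ball. It suffices to prove (4.1) for $q^\circ$.

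For $x\in\mathbb B(y,1)$ we have $|\sigma_i(x,a)-\sigma_i(y,0)|\le L(1+\bar a)$. Ellipticity then gives
$$\tfrac2\Lambda\Sigma_i(y,0)\preceq\Sigma_i(x,a)\preceq\tfrac\Lambda2\Sigma_i(y,0).$$

*Gaussian weights.* For $V\succ0$ and $0\le j\le j_N$, put
$$G_V(z)=e^{-z^\top V^{-1}z/2},\qquad E_j(V)=\mathbb E\,G_V(X^\circ_{h-j}-y),\qquad S_j=\Delta\sum_{i=h-j}^{h-1}\Sigma_i(y,0).$$
The weight $G_V$ increases with $V$ and satisfies $G_{V+V'}(z+z')\ge G_V(z)G_{V'}(z')$. Moreover,
$$\mathbb E\,G_V(z+\mu\Delta+\sigma B\sqrt\Delta)=\Big(\frac{\det V}{\det(V+\Delta\Sigma)}\Big)^{1/2}G_{V+\Delta\Sigma}(z+\mu\Delta).$$
Apply this at step $h-j-1$, and put $D=S_{j+1}-S_j$. Since $G_{D/\Lambda}(\mu\Delta)\ge e^{-CK^2\Delta}$, we obtain
$$e^{-CK^2\Delta}G_{V+D/\Lambda}(z)\le G_{V+\Delta\Sigma}(z+\mu\Delta)\le e^{CK^2\Delta}G_{V+\Lambda D}(z).$$
Bernoulli's inequality for the eigenvalues of $V^{-1}D$ gives
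$$1\le\frac{\det(V+\Delta\Sigma)}{\det V}\le\Big(\frac{\det(V+D/\Lambda)}{\det V}\Big)^{\Lambda^2}.$$
Iterate these bounds. The determinants telescope and $e^{CK^2t_0}\le2$, so for $j\le j'\le j_N$ and $s>0$,
$$E_j(V)\le2E_{j'}\big(V+\Lambda(S_{j'}-S_j)\big),\tag{B.1}$$
$$E_j(sI+S_j/\Lambda)\le2(1+K^2t_0/s)^{d\Lambda^2/2}E_0(sI).$$
Take $s=(r/\Gamma)^2$. Then $E_0(sI)\le q^\circ(c)+e^{-\Gamma^2/8}$. Hence, for $1\le j\le j_N$,
$$E_j(S_j/\Lambda)\le b:=\Gamma^{\kappa_2}\big(q^\circ(c)+\varepsilon\big).\tag{B.2}$$

*Iteration over time scales.* Since $\lambda j\Delta I\preceq S_j\preceq K^2j\Delta I$, we have $S_{j_{i+1}}\succeq2S_{j_i}$. Put $a_i=E_{j_i}(2\Lambda S_{j_i})$. By (B.1),
$$E_{j_i}(3\Lambda S_{j_i})\le2E_{j_{i+1}}(2\Lambda S_{j_i}+\Lambda S_{j_{i+1}})\le2a_{i+1}.$$
The choice of $\theta$ gives $G_{2\Lambda S}=G_{S/\Lambda}^{\theta}\,G_{3\Lambda S}^{1-\theta}$. Hölder's inequality and (B.2) therefore yield $a_i\le b^\theta(2a_{i+1})^{1-\theta}$. Since $a_N\le1$ and $b\ge\varepsilon$,
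$$a_0/b\le2^{1/\theta}\,b^{-(1-\theta)^N}\le2^{1/\theta}\varepsilon^{-2^{-n}}\le2^{1/\theta}\Gamma^{4d+3}.$$
Finally, $\bar\ell^2I\preceq\Lambda S_{j_0}$, so (B.1) gives
$$q^\circ\big(\mathbb B(y,2\bar\ell)\big)\le e^2E_0(\bar\ell^2I)\le2e^2a_0.$$
This proves (4.1) for a large enough $\kappa_0$. ∎

### B.2 Proof of Proposition 4.2

We first record some facts about $Z$. Each coordinate is a sum of $\Gamma$ independent Laplace variables. The derivative of the Laplace density has absolute value $1/\ell$ times the density. Putting at most one derivative on each convolution factor gives
$$\phi\le\ell^{-d},\qquad|\partial^\alpha\phi|\le\ell^{-|\alpha|}\phi\quad(|\alpha|\le\Gamma).\tag{B.3}$$
The sum $Z_S$ of any subset $S$ of the $2d\Gamma$ summands satisfies $\mathbb Ee^{|Z_S|/(2\ell)}\le4^{d\Gamma}$. Also $\mathbb E|Z|^2=2d\Gamma\ell^2$. Hence
$$\mathbb P(|Z_S|>\bar\ell/2)\le\varepsilon,\qquad\mathbb E(|Z|-\bar\ell)_+\le\varepsilon,\qquad\mathbb E|Z|^2\le\bar\ell^2.\tag{B.4}$$

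(a) Let $z\in\mathbb R^d$ and $w\in\mathbb C^d$ with $|w|\le\rho/10$. Then
$$1+\rho^{-2}\sum_i(z_i+w_i)^2=\langle z\rangle^2(1+t),\qquad|t|\le0.21/\langle z\rangle.$$
So $w\mapsto\langle z+w\rangle$ extends holomorphically and stays within $0.21$ of $\langle z\rangle$. It follows that $|\psi(z+w)/\psi(z)-1|\le1/4$. The mixture $\omega$ inherits this bound. Thus $u_y$ extends holomorphically, with $|u_y(z+w)|\le\frac53u_y(z)$. Cauchy's estimates give (a), and they give the same bound for $\omega$.

(b) The bounds on the derivatives of $F_h$ follow from the bound for $\omega$ and from (B.3). For $\nu_h$-almost every $y$, the function $\gamma_y$ is a probability density. Hence $F_h^\psi(y)=-\chi_2(y)$ and
$$\gamma_y=e^{F_h-F_h^\psi(y)}\,\psi(\cdot-y).$$
Since $\log\psi$ is $1/\rho$-Lipschitz, $F_h^\psi$ is finite everywhere and $1/\rho$-Lipschitz. The formula for $\Phi_h$ follows.

(c) We use the Gibbs inequality: for a probability density $\tau$ and a function $G$,
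$$\int G\,\tau\,dx-G^\psi(y)\le\mathrm{KL}\big(\tau\,\|\,\psi(\cdot-y)\big).$$
Taking $G=\frac12\langle\cdot-y\rangle$ and $\tau=\gamma_y$ gives the first claim. Taking $G=F_h$ and $\tau=\phi(\cdot-x)$ gives
$$\mathbb EF_h(x+Z)-F_h^\psi(y)\le d\log(\rho/\ell)+C+|x-y|/\rho\le\Gamma+|x-y|/\rho.$$
Integrate this against an optimal coupling of $q_h$ and $\nu_h$. ∎

### B.3 Proof of (3.2) and Proposition 4.3

*Polynomial reproduction.* Let $P$ have degree less than $\Gamma$. Markov's inequality for polynomials gives $|\partial_iP|\le2(r\Gamma)^{-1}\sup_Q|P|$ on $Q$. So $P$ oscillates by at most $\frac12\sup_Q|P|$ on each cell. On a heavy patch, the vector $\bar P=(\int P\,dq(\cdot\mid c))_{c\subset Q}$ therefore satisfies $\sup_Q|P|\le2|\bar P|$.

For $x\in Q$, the map $\bar P\mapsto P(x)$ is thus a linear functional of norm at most $2$ on the space of such vectors. Its representing vector $(w_c(x))_c$ in that space is polynomial in $x$ and satisfies (3.2).

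*Size of $\zeta_u$.* Write $q=q_h$ and $u=u_y$, where $y$ is such that $\int u_y\tilde q\,dx=1$. Each factor of $\mathcal D$ obeys
$$(1\pm\ell\partial_i)(uw)=(\pm\ell\partial_iu)\,w+u\,(1\pm\ell\partial_i)w.$$
Applying all the factors gives
$$\mathcal D(u\tilde q)=\sum_S\pm\,\ell^{|S|}(\partial^Su)\,(q*\phi_S).\tag{B.5}$$
Here $S$ runs over subsets of the factors, $\partial^S$ is the corresponding derivative, and $\phi_S$ is the law of $Z_S$. The term $S=\emptyset$ is $uq$.

By Proposition 4.2(a), the coefficients of the other terms have total size at most
$$u\sum_{k\ge1}\binom{2d\Gamma}{k}k!\,(C\ell/\rho)^k\le C\Gamma^{-\kappa_0-1}u.$$
Also $|u-u(x_Q)|\le C\Gamma^{-\kappa_0-1}u(x_Q)$ on $Q$. Hence there is a convex combination $\hat q$ of the laws $q*\phi_S$, independent of $y$, such that
$$|\zeta_u|(Q)\le C\Gamma^{-\kappa_0-1}u(x_Q)\,\hat q(Q).\tag{B.6}$$
By (B.4) and (4.1), every cell $c\subset Q$ satisfies
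$$\hat q(Q)\le q\big(\mathbb B(x_Q,\bar\ell)\big)+\varepsilon\le2\Gamma^{\kappa_0}\big(q(c)+\varepsilon\big).\tag{B.7}$$

*Positivity and total mass.* On a heavy patch, (B.6) and (B.7) give
$$|\mathcal Lu-u(x_Q)|\le Cu(x_Q)/\Gamma\le u(x_Q)/2.$$
So $\mathcal Lu>0$ everywhere. The operator $\mathcal L$ is linear, and $\mathcal L1=1$ because $\mathcal D\tilde q=q$. By Proposition 4.2(a) and dominated convergence, $\mathcal L$ commutes with integration in $y$. Since $\int u_y\,\nu_h(dy)=1$, we get $\int\mathcal Lu_y\,\nu_h(dy)=1$.

*Error after blurring.* The function $\log u$ is $C/\rho$-Lipschitz, and each $Z_S$ has an exponential moment of order $1/(2\ell)$. So $u$ is integrable against every $q*\phi_S$, and (B.5) is a finite measure. Taking Fourier transforms gives $\mathcal D(u\tilde q)*\phi=u\tilde q$. Therefore
$$(q\,\mathcal Lu)*\phi-u\tilde q=\sum_Qe_Q*\phi,\qquad e_Q:=\big(q\,\mathcal Lu-\mathcal D(u\tilde q)\big)\big|_Q.$$

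On a heavy patch,
$$e_Q=\sum_{c\subset Q}\Big(\int_Qw_c\,d\zeta_u\Big)q(\cdot\mid c)-\zeta_u|_Q.$$
By (3.2), this measure annihilates polynomials of degree less than $\Gamma$. Its total variation is at most $3\Gamma^{3d}u(x_Q)\hat q(Q)$. By (B.3), the $L^1$-valued map $x\mapsto\phi(\cdot-x)$ is within $(d/\Gamma)^\Gamma$ of its Taylor polynomial of degree $\Gamma-1$ on $Q$. Hence
$$\|e_Q*\phi\|_{L^1}\le3\Gamma^{3d}(d/\Gamma)^\Gamma u(x_Q)\hat q(Q)\le\varepsilon\,u(x_Q)\hat q(Q).$$

On a light patch, $\|e_Q*\phi\|_{L^1}\le u(x_Q)\hat q(Q)$, and (B.7) gives $\hat q(Q)\le4\varepsilon/r$. At most $Cr^{-4d}$ patches meet $\mathbb B(0,r^{-3})$, and $\hat q$ has mass at most $CKr^3$ outside this ball. Since $K\le1/r$, the light patches have total $\hat q$-mass at most $Cr^2$.

Sum over all patches and integrate in $y$, using $\int u_y(x_Q)\,\nu_h(dy)=1$. This gives (4.2). ∎

### B.4 Proof of Proposition 4.4

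We compare two probability laws.

- Under $\mathbb P$, let $X\sim q_h$, draw $Y$ from $\beta_h$ at the cell of $X$, and put $\tilde X=X+Z$ with $Z$ independent.
- Under $\mathbb P^*$, let $(\tilde X,Y)\sim\gamma$.

Under both, draw $A\sim\eta_h(\cdot\mid Y)$ and an independent $B\sim\mathcal N(0,I_d)$. The laws of $(\tilde X,Y,A)$ differ by at most $Cr^2$ in total variation, by (4.2). The laws of $\tilde X$ agree. With $F=F_{h+1}$ and $V=v_h(X,A,B)$, Proposition 4.2(b) gives
$$\Phi_{h+1}=\mathbb EF(\tilde X+V)-\mathbb E^*F^\psi\big(Y+v_h(Y,A,B)\big).\tag{B.8}$$

*Step 1: coefficients for the blurred state.* Under $\mathbb P$, the law of $X$ given $(\tilde X,Y,A)=(x,y,a)$ is
$$P_{x,y}(dx')\propto\phi(x-x')\,\mathcal Lu_y(x')\,q_h(dx').$$
Let $[z]$ be the projection of $z$ onto $\mathbb B(0,\bar\ell)$. Define
$$\hat\mu(x,y,a)=\int\mu_h\big(x-[x-x'],a\big)\,P_{x,y}(dx'),$$
and define $\hat\sigma$ in the same way. These functions are bounded by $K$ and lie within $L\bar\ell$ of $\mu_h(x,a)$ and $\sigma_h(x,a)$, respectively.

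The integrand minus $\mu_h(x,a)$ is bounded by $L\bar\ell$ and is $3L$-Lipschitz in $x$. By (B.3), the map $x\mapsto P_{x,y}$ is $C/\ell$-Lipschitz in total variation. Hence $\hat\mu$, and likewise $\hat\sigma$, is $C\Gamma^2$-Lipschitz in $x$.

Put $\hat V=\hat\mu\Delta+\hat\sigma B\sqrt\Delta$, evaluated at $(\tilde X,Y,A)$. By (B.4), $\mathbb E|V-\hat V|^2\le C\bar\ell^2\Delta$. Taylor's formula gives
$$\mathbb EF(\tilde X+V)\le\mathbb EF(\tilde X+\hat V)+\mathbb E\big[\nabla F(\tilde X+\hat V)\cdot(V-\hat V)\big]+C\Gamma^4\Delta.$$
By construction,
$$\mathbb E[V-\hat V\mid\tilde X,Y,A,B]=e_\mu\Delta+e_\sigma B\sqrt\Delta,$$
where $e_\mu$ and $e_\sigma$ are functions of $(\tilde X,Y,A)$. Their mean norms are at most $L\,\mathbb E(|Z|-\bar\ell)_+\le L\varepsilon$.

We have $\mathbb E[\nabla F(\tilde X)\cdot e_\sigma B]=0$ and $|\nabla F(\tilde X+\hat V)-\nabla F(\tilde X)|\le C|\hat V|/\ell^2$. So the first-order term is at most $CK\varepsilon\Delta/\ell^2\le C\Delta$.

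*Step 2: change of measure.* The function
$$(x,y,a)\mapsto\mathbb EF\big(x+\hat\mu\Delta+\hat\sigma B\sqrt\Delta\big)-F(x)$$
is bounded in absolute value by $CK^2\Delta/\ell^2\le C\Delta/r^2$. Its expectations under $\mathbb P$ and $\mathbb P^*$ thus differ by at most $C\Delta$. Since $\mathbb EF(\tilde X)=\mathbb E^*F(\tilde X)$, Step 1 gives
$$\mathbb EF(\tilde X+V)\le\mathbb E^*F(\tilde X+\hat V)+C\Gamma^4\Delta.\tag{B.9}$$

*Step 3: truncation of the noise.* Put $\bar B=B\,\mathbf 1\{|B|\le\Delta^{-1/4}\}$, which has mean zero. Since $\Delta\le\Gamma^{-12}$,
$$\mathbb E|B-\bar B|\le Ce^{-1/(4\sqrt\Delta)}\le C\varepsilon\sqrt\Delta.$$
Both $F$ and $F^\psi$ are $C/\ell$-Lipschitz. So replacing $B$ by $\bar B$ costs at most $CK\varepsilon\Delta/\ell\le C\Delta$. Define
$$\Theta(x)=x+\hat\mu(x,Y,A)\Delta+\hat\sigma(x,Y,A)\bar B\sqrt\Delta,\qquad Y'=Y+v_h(Y,A,\bar B).$$
By (B.8) and (B.9),
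$$\Phi_{h+1}\le\mathbb E^*\big[F(\Theta(\tilde X))-F^\psi(Y')\big]+C\Gamma^4\Delta.$$

*Step 4: transport of the entropy.* The map $\Theta-\mathrm{id}$ has Lipschitz constant at most $C\Gamma^2\Delta^{1/4}\le1/2$. So $\Theta$ is a bi-Lipschitz bijection of $\mathbb R^d$. Under $\mathbb P^*$ and given $(Y,A,\bar B)$, the variable $\tilde X$ has density $\gamma_Y$. The density of $\Theta(\tilde X)$ at $\Theta(x)$ is then $\gamma_Y(x)/\det\nabla\Theta(x)$. The Gibbs inequality for this density, with $G=F$ and center $Y'$, yields
$$\Phi_{h+1}\le\Phi_h+\mathbb E^*\big[\langle\Theta(\tilde X)-Y'\rangle-\langle\tilde X-Y\rangle\big]-\mathbb E^*\log\det\nabla\Theta(\tilde X)+C\Gamma^4\Delta.$$

Write $\nabla\Theta=I+M$. Then $-\log\det(I+M)\le-\operatorname{tr}M+C|M|^2$. The matrix $M$ is affine in $\bar B$, which is centered and independent of $(\tilde X,Y,A)$. So the determinant term is at most $C\Gamma^4\Delta$.

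Finally, $|\hat\mu-\mu_h(Y,A)|$ and $|\hat\sigma-\sigma_h(Y,A)|$ are at most
$$L\big(|\tilde X-Y|+\bar\ell\big)\le2L\rho\,\langle\tilde X-Y\rangle.$$
Expanding the square gives
$$\mathbb E^*\big[\langle\Theta(\tilde X)-Y'\rangle^2\,\big|\,\tilde X,Y,A\big]\le(1+C\Delta)\langle\tilde X-Y\rangle^2.$$
By Jensen's inequality and Proposition 4.2(c), the remaining term is at most $C\Delta(\Phi_h+1)$. ∎

## C Technical details in Section 5

*Proof of Theorem 5.3.* (a) Put $s(x)=\sin(2\pi x_1/r)$, $f_h(x,a)=\frac r{2\pi}\,a\,s(x)$ and $g=0$. The law $q_h$ does not depend on the control. It is Gaussian with covariance between $I$ and $2I$. Its density is at most $1$ and lies within $Cr$ in $L^1$ of its cellwise average.

On each cell, $s$ has average $0$ and $|s|$ has average $2/\pi$. Playing $a=\operatorname{sign}s(x)$ gives
$$J^*\ge\frac r{2\pi}\Big(\frac2\pi-Cr\Big).$$
The exceptional cells have mass at most $1/2$. So any policy as in the statement has
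$$J\le\frac r{2\pi}\Big(\frac12+Cr\Big).$$
The difference exceeds $r/100$ for small $r$.

(b) Let $X$ and $X'$ be independent trajectories under the block policy. Both move right at speeds in $[1,3]$. Their conditional mean speeds agree whenever they share a cell. Let $S$ be the maximal absolute value of the martingale part of $X-X'$. Doob's inequality gives $\mathbb ES\le3\sqrt\Delta$, and
$$|X_h-X'_h|\le S+2\Delta\,\#\{i<h:\ X_i\text{ and }X'_i\text{ lie in different cells}\}.$$

For $1\le j\le3/r$, let $n_j$ count the steps at which exactly one trajectory has reached the wall $jr$. Before the first such step, only walls of lower index can have separated them. The trailing trajectory has speed at least $1$, so
$$\Delta n_j\le S+\Delta+2\Delta\sum_{i<j}n_i.$$
The right side therefore at most triples from one wall to the next. It follows that
$$\mathbb E|X_{H+1}-X'_{H+1}|\le3^{3/r}\,\mathbb E(S+\Delta)\le4\cdot27^{1/r}\sqrt\Delta.$$

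The target state $Y_{H+1}$ is uniform on $\{1,3\}$, so two independent copies of it have mean distance $1$. By the triangle inequality,
$$1\le\mathbb E|X_{H+1}-X'_{H+1}|+2\,\mathrm{Err}(\pi,U),$$
which proves the claim. ∎
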